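# Fixed point approximation under Mann iteration from one or two returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$, $\alpha_n\in[0,1]$, be a Mann iteration of a nonexpansive mapping in a normed space. Put $\sigma_n=\sum_{k<n}\alpha_k$ and $\tau_n=\sum_{k<n}\alpha_k(1-\alpha_k)$. For steps bounded away from 1 with divergent sum, Hester and Morales showed that a bounded subsequence makes the iteration bounded and asymptotically regular. We replace the subsequence by one or two iterates. If $\tau_n>0$, then $\|x_n-Tx_n\|\le(1+\sigma_n)\|x_n-x_0\|/\tau_n$, and the right side cannot be multiplied by a universal constant less than 1. If $x_m$ and $x_n$ lie within $D$ of $x_0$ and $\tau_n\ge5\sigma_m^2>0$, then $x_0,\dots,x_m$ lie within $6D$ of $x_0$ and $\|x_n-Tx_n\|\le4D/\sigma_m$. This quadratic spacing has the optimal order.

*Keywords:* Mann iteration; nonexpansive mapping; asymptotic regularity; recurrence

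*Classification:* 47H09, 47H10

## 1. Introduction

The averaging process

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad \alpha_n\in[0,1],\tag{1}$$

goes back to W. R. Mann [14]. Suppose that $T$ is a nonexpansive self-mapping of a convex subset of a normed space, that $\sup\alpha_n<1$, and that $\sum\alpha_n=\infty$. S. Ishikawa [11] proved that $\|x_n-Tx_n\|\to0$ whenever $\{x_n\}$ is bounded. His theorem was developed by K. Goebel and W. A. Kirk [9] and by J. Borwein, S. Reich and I. Shafrir [4], and it was made quantitative in [1], [5], [6], [12], [13]. Under the same assumptions, A. Hester and C. H. Morales [10, Theorems 2 and 3] showed that a bounded subsequence already forces the whole iteration to be bounded, and that an accumulation point is a limit and a fixed point.

These last results assume infinitely many returns to a ball. We determine what can be deduced from one or two returns, and we do so in three stages.

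First, the single number $\|x_n-x_0\|$ bounds both $\|x_n-Tx_n\|$ and the diameter of $\{x_0,\dots,x_n\}$, provided one of the first $n$ steps lies in $(0,1)$. The leading constants are best possible (see Theorem 1).

Second, two widely spaced returns confine the iteration up to the earlier of them, and make the later one an approximate fixed point (see Theorem 2). Letting both returns tend to infinity gives the theorems of [10] under the weaker condition $\sum\alpha_n(1-\alpha_n)=\infty$.

Third, for iterations satisfying this condition and a sublinear growth condition, we bound the distance from the initial point from below at every sufficiently late time (see Theorem 3).

In all that follows, $K$ is a subset of a normed space $X$, the mapping $T\colon K\to X$ is nonexpansive, and $\{x_n\}$ is a sequence in $K$ satisfying (1). Neither convexity nor completeness is assumed unless stated. We write

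$$\sigma_n=\sum_{k<n}\alpha_k,\qquad \tau_n=\sum_{k<n}\alpha_k(1-\alpha_k),\qquad \delta_n=\|x_n-x_0\|,\qquad r_n=\|x_n-Tx_n\|.$$

Section 5 contains the examples that establish sharpness.

## 2. Preliminaries

Set $a_{ij}=\|x_i-x_j\|$ and $b_{ij}=\|x_i-Tx_j\|$. The next lemma is standard. The two recursions in (2) are the ones behind the argument of Goebel and Kirk [9].

**Lemma 1.** *The sequence $\{r_n\}$ is nonincreasing, and for all $i,j$,*

$$a_{i,j+1}\le(1-\alpha_j)a_{ij}+\alpha_jb_{ij},\qquad b_{i+1,j}\le\alpha_ia_{ij}+(1-\alpha_i)b_{ij}.\tag{2}$$

*If $z\in K$ and $l\le k$, then*

$$\|x_k-z\|\le\|x_l-z\|+(\sigma_k-\sigma_l)\|z-Tz\|.\tag{3}$$

*In particular, for all $k$ and $n$,*

$$\delta_k\le2\delta_n+\sigma_kr_n.\tag{4}$$

Proof: We have $r_{k+1}\le\|x_{k+1}-Tx_k\|+\|x_k-x_{k+1}\|=r_k$. Convexity of the norm and nonexpansiveness give (2). They also give $\|x_{k+1}-z\|\le\|x_k-z\|+\alpha_k\|z-Tz\|$, which sums to (3). For (4), take $z=x_n$ and $l=0$. □

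Call a pair $(H,v)$ of nonnegative numbers *admissible* if

$$\|x_0-Tx_j\|\le H+v(\sigma_j+1)\qquad\text{for every }j\ge0.$$

Every point of $K$ supplies such a pair, and so does every initial segment of the iteration with $\sigma_m>0$. The summation used for the second claim is a discrete form of Bénilan's integral inequality [3].

**Lemma 2.** (a) *If $z\in K$, then $(2\|z-x_0\|,\|z-Tz\|)$ is admissible.*

(b) *If $\sigma_m>0$, then $(H_m,\delta_m/\sigma_m)$ is admissible, where $H_m=\frac2{\sigma_m}\sum_{i<m}\alpha_i\delta_i$.*

Proof: Part (a) follows from (3) and $\|x_0-Tx_j\|\le\|x_0-z\|+\|z-Tz\|+\|z-x_j\|$.

For (b), put $v=\delta_m/\sigma_m$ and

$$\Phi(x)=\frac1{\sigma_m}\sum_{i<m}\alpha_i\|x_i-x\|.$$

By (2), $\alpha_i(b_{ij}-a_{ij})\le b_{ij}-b_{i+1,j}$. Summing over $i<m$ gives

$$\sigma_m\big(\Phi(Tx_j)-\Phi(x_j)\big)\le b_{0j}-b_{mj}\le\delta_m.$$

Thus $\Phi(Tx_j)\le\Phi(x_j)+v$. As $\Phi$ is convex, $\Phi(x_{j+1})\le\Phi(x_j)+\alpha_jv$, and hence $\Phi(Tx_j)\le\Phi(x_0)+v(\sigma_j+1)$. Finally, $\|x_0-Tx_j\|\le\Phi(x_0)+\Phi(Tx_j)$ and $2\Phi(x_0)=H_m$. □

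## 3. One return

Fix $n$ with $\tau_n>0$. We treat $x_0,\dots,x_n$ as a closed loop of duration $\sigma_n$, with an error $\delta_n$ at the joint. For $0\le i,j\le n$, the time from $i$ forward to $j$ on this loop is

$$g_{ij}=\begin{cases}\sigma_j-\sigma_i,&i\le j,\\ \sigma_n+\sigma_j-\sigma_i,&i>j.\end{cases}$$

R. Cominetti, J. A. Soto and J. Vaisman [6] interpreted the distances between iterates through a random walk. That picture suggests comparing the distances with a parabola in $g_{ij}$, which is the shape of an expected exit time. The proof itself uses only a finite maximum principle.

**Lemma 3** (Comparison)**.** *Let $c>\delta_n/\tau_n$, $\lambda\in(0,\infty]$ and $L\ge c\min\{\sigma_n+2,2\lambda\}$. Put $F(t)=Lt-ct^2$ and $w_{ij}=c(2\tau_n-\tau_i-\tau_j)$. For $0\le i,j\le n$ define*

$$A_{ij}=a_{ij}-F(g_{ij})-w_{ij},\qquad B_{ij}=b_{ij}-F(g_{ij}+1)-w_{ij}.$$

*If $\lambda<\infty$, assume that $B_{ij}\le0$ whenever $\lambda-1\le g_{ij}<\lambda$. Then $A_{ij}\le0$ and $B_{ij}\le0$ whenever $g_{ij}<\lambda$.*

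Proof: Direct expansion gives

$$F(t+s)=(1-s)F(t)+sF(t+1)+cs(1-s).\tag{5}$$

Since $F(t+\sigma_n)-F(t)=\sigma_n\big(L-c(\sigma_n+2t)\big)$, the assumption on $L$ gives

$$F(t+\sigma_n)\ge F(t)\qquad\text{if }t\le1\text{ and }t+\sigma_n<\lambda.\tag{6}$$

Let $\Omega$ be the set of pairs with $g_{ij}<\lambda$, and let $\mu$ be the largest of the numbers $A_{ij},B_{ij}$ over $\Omega$. Suppose $\mu>0$. Among the pairs in $\Omega$ at which $\mu$ is attained, choose $(i,j)$ with $i+j$ least.

*Case 1: $A_{ij}=\mu$.* Here $i\ne j$, because $A_{ii}=-w_{ii}\le0$.

If $j=0$, then $g_{i0}=g_{in}$, $w_{i0}=w_{in}+c\tau_n$ and $a_{i0}\le a_{in}+\delta_n$. So $(i,n)\in\Omega$ and $A_{i0}\le A_{in}+\delta_n-c\tau_n<\mu$, a contradiction.

If $j\ge1$, put $s=\alpha_{j-1}$. Then $g_{ij}=g_{i,j-1}+s$ and $w_{ij}=w_{i,j-1}-cs(1-s)$. Thus $(i,j-1)\in\Omega$. By (2), (5) and the minimality of $i+j$,

$$A_{ij}\le(1-s)A_{i,j-1}+sB_{i,j-1}<\mu,$$

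again a contradiction.

*Case 2: $B_{ij}=\mu$.* By hypothesis, $g_{ij}+1<\lambda$.

Suppose $i=0$. For $j<n$ we have $g_{0j}=g_{nj}$, while $g_{0n}=\sigma_n$ and $g_{nn}=0$. In both situations $(n,j)\in\Omega$ and $F(g_{0j}+1)\ge F(g_{nj}+1)$, by (6) when $j=n$. Since $b_{0j}\le b_{nj}+\delta_n$, we get $B_{0j}\le B_{nj}+\delta_n-c\tau_n<\mu$, which is impossible.

Suppose $i\ge1$, and put $s=1-\alpha_{i-1}$. If $i\ne j+1$, then $g_{ij}+1=g_{i-1,j}+s$. If $i=j+1$, then $g_{i-1,j}=0$ and $g_{ij}+1=\sigma_n+s$. In both situations $(i-1,j)\in\Omega$ and $F(g_{ij}+1)\ge F(g_{i-1,j}+s)$, by (6) when $i=j+1$. Also $w_{ij}=w_{i-1,j}-cs(1-s)$. Hence (2), (5) and minimality give

$$B_{ij}\le(1-s)A_{i-1,j}+sB_{i-1,j}<\mu.$$

This last contradiction shows that $\mu\le0$. □

**Lemma 4** (Slope)**.** *If $(H,v)$ is admissible and $\tau_n>0$, then*

$$r_n\le v+2\sqrt{H\delta_n/\tau_n}.$$

Proof: Put $e_{ij}=0$ for $i\le j$ and $e_{ij}=\delta_n$ for $i>j$. We first show that, for $0\le i,j\le n$,

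$$a_{ij}\le H+vg_{ij}+e_{ij},\qquad b_{ij}\le H+v(g_{ij}+1)+e_{ij}.\tag{7}$$

Within each of the triangles $i\le j$ and $i>j$ we have $g_{i,j+1}=g_{ij}+\alpha_j$ and $g_{i+1,j}=g_{ij}-\alpha_i$. So, within a triangle, (2) carries the two bounds at $(i,j)$ to the bounds for $a_{i,j+1}$ and $b_{i+1,j}$. By induction on $i+j$, it suffices to check the entries that have no such predecessor in their own triangle.

In the triangle $i\le j$ these entries are $a_{ii}=0$ and $b_{0j}$, and admissibility covers the latter. In the triangle $i>j$ they are $a_{i0}$ and $b_{j+1,j}$. For these we use the bounds already proved in the first triangle:

$$a_{i0}\le a_{in}+\delta_n\le H+vg_{i0}+\delta_n,\qquad b_{j+1,j}\le b_{jj}\le H+v.$$

This proves (7).

Increasing $H$ preserves admissibility, so by continuity we may assume $H>0$. Take any $c>\delta_n/\tau_n$, and in Lemma 3 choose

$$\lambda=\sqrt{H/c},\qquad L=v+c(2\lambda+1).$$

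Let $g=g_{ij}\in[\lambda-1,\lambda)$ and $u=\lambda-g\in(0,1]$. Then

$$F(g+1)=v(g+1)+c(\lambda^2+g+2u-u^2)\ge v(g+1)+H+cg.$$

Moreover, $cg+w_{ij}\ge e_{ij}$. This is clear for $i\le j$. For $i>j$ we have $g\ge\sigma_j\ge\tau_j$, so $cg+w_{ij}\ge c\tau_n>\delta_n$.

By (7), therefore, $B_{ij}\le0$ for these pairs, and Lemma 3 applies. At the pair $(n,n)$ it gives $r_n\le F(1)=v+2\sqrt{Hc}$. Now let $c$ decrease to $\delta_n/\tau_n$. □

**Theorem 1** (One return)**.** *Let $K$ be a subset of a normed space $X$, let $T\colon K\to X$ be nonexpansive, and let $\{x_k\}\subset K$ satisfy (1). If $\tau_n>0$, then*

$$\|x_n-Tx_n\|\le\frac{1+\sigma_n}{\tau_n}\,\|x_n-x_0\|,\tag{8}$$

$$\operatorname{diam}\{x_0,\dots,x_n\}\le\Big(2+\frac{(\sigma_n+2)^2}{4\tau_n}\Big)\|x_n-x_0\|,\tag{9}$$

*and, for each $z\in K$,*

$$\|x_n-Tx_n\|\le\|z-Tz\|+\sqrt{\frac{8\,\|z-x_0\|\,\|x_n-x_0\|}{\tau_n}}.\tag{10}$$

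*None of these inequalities remains valid in general if its right side is multiplied by a fixed constant less than 1. For (10), this is so even when $Tz=z$.*

Proof: Apply Lemma 3 with $\lambda=\infty$ and $L=c(\sigma_n+2)$. It gives $r_n\le F(1)=c(1+\sigma_n)$ and

$$a_{ij}\le\max F+2c\tau_n=c(\sigma_n+2)^2/4+2c\tau_n.$$

Letting $c$ decrease to $\delta_n/\tau_n$ proves (8) and (9). Lemmas 2(a) and 4 prove (10). The last assertion is established in Example 1. □

It follows that an almost periodic point of an averaged mapping is almost fixed, with a constant independent of the period.

**Corollary 1.** *Let $K$ be convex, let $T\colon K\to K$ be nonexpansive, and let $S=(1-\alpha)I+\alpha T$ with $0<\alpha<1$. Then*

$$\|x-S^nx\|\ge\frac{1-\alpha}2\,\|x-Sx\|\qquad\text{for all }x\in K\text{ and }n\ge1.$$

Proof: The case $n=1$ is trivial. For $n\ge2$, take $x_k=S^kx$. From $r_0\le r_n+2\delta_n$ and (8),

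$$\|x-Sx\|=\alpha r_0\le\frac{2\alpha(1-\alpha)+\alpha+1/n}{1-\alpha}\,\delta_n\le\frac{2\delta_n}{1-\alpha}.\qquad\square$$

The next corollary is a finite form of the assertion in [10, Theorem 3] that accumulation points are fixed.

**Corollary 2.** *Let $p\in K$, and suppose that $x_l$ and $x_n$ lie within $\varepsilon$ of $p$, where $\tau_n>\tau_l$. Then*

$$\|p-Tp\|\le2\varepsilon\Big(1+\frac{1+\sigma_n-\sigma_l}{\tau_n-\tau_l}\Big).$$

*If all $\alpha_k\le\bar\alpha<1$ and $\sigma_n-\sigma_l\ge1$, then $\|p-Tp\|\le6\varepsilon/(1-\bar\alpha)$.*

Proof: Use $\|p-Tp\|\le2\varepsilon+r_n$, and apply (8) to the iteration that starts at $x_l$. For the second claim, note that $\tau_n-\tau_l\ge(1-\bar\alpha)(\sigma_n-\sigma_l)$. □

## 4. Main results

We begin with the closest quantitative results. For a self-mapping of a bounded convex set $K$, Cominetti, Soto and Vaisman [6] proved the estimate

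$$r_n\le\frac{\operatorname{diam}K}{\sqrt{\pi\tau_n}},$$

which settled a conjecture of J.-B. Baillon and R. E. Bruck [1]. M. Bravo and R. Cominetti [5] showed that its constant is sharp, and K. R. Foglia and V. Colao [8] carried it to complete CAT(0) spaces. In the same normed setting, Lemma 4 with $(H,v)=(\operatorname{diam}K,0)$ gives a smaller bound exactly when $\delta_n<\operatorname{diam}K/(4\pi)$.

On unbounded sets, the estimates of U. Kohlenbach [12] and of Kohlenbach and L. Leuştean [13] bound $r_n$ in terms of the displacement of a comparison point, or of a bound on an entire iteration. In [10, Theorem 2], however, boundedness of the iteration and the existence of approximate fixed points are the conclusions. The following estimate gives a finite form of both conclusions from the two numbers $\delta_m$ and $\delta_n$. To our knowledge it is new, as are (8) and (9).

**Theorem 2** (Two returns)**.** *Let $K$ be a subset of a normed space $X$, let $T\colon K\to X$ be nonexpansive, and let $\{x_k\}\subset K$ satisfy (1). Let $m,n$ be any indices with $\sigma_m>0$ and $\tau_n>0$, and put*

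$$q=\frac{\sigma_m^2}{\tau_n},\qquad E=\delta_m+4q\delta_n+2\sqrt{q\delta_n(\delta_m+4\delta_n)}.$$

*Then*

$$\|x_n-Tx_n\|\le\frac E{\sigma_m},\qquad \|x_k-x_0\|\le2\delta_n+\frac{\sigma_k}{\sigma_m}E\quad\text{for every }k.\tag{11}$$

*If $\delta_m,\delta_n\le D$, then $E\le(1+\sqrt{5q})^2D$. If in addition $\tau_n\ge5\sigma_m^2$, then*

$$\max_{k\le m}\|x_k-x_0\|\le6D,\qquad \|x_n-Tx_n\|\le\frac{4D}{\sigma_m}.$$

Proof: Put $u=\sigma_mr_n$. Since $2\alpha_i\sigma_i\le\sigma_{i+1}^2-\sigma_i^2$, inequality (4) gives

$$H_m\le\frac2{\sigma_m}\sum_{i<m}\alpha_i(2\delta_n+\sigma_ir_n)\le4\delta_n+u.$$

By Lemma 2(b), the pair $(4\delta_n+u,\ \delta_m/\sigma_m)$ is admissible. Lemma 4, multiplied by $\sigma_m$, then reads

$$u\le\delta_m+2\sqrt{q\delta_n(4\delta_n+u)}.$$

If $y=u-\delta_m$ is positive, it satisfies $y^2\le Py+Q$, where $P=4q\delta_n$ and $Q=4q\delta_n(\delta_m+4\delta_n)$. Hence $y\le P+\sqrt Q$. In every case $u\le E$, which is the first inequality in (11). The second follows from (4).

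If $\delta_m,\delta_n\le D$, then $E\le(1+4q+2\sqrt{5q})D\le(1+\sqrt{5q})^2D$. This is at most $4D$ when $q\le1/5$. □

For small $q$, the bound on $\max_{k\le m}\delta_k$ is close to $\delta_m+2\delta_n$. For large $q$, it is of order at most $qD$. Example 3 shows that the coefficients 1 and 2, and the linear order in $q$, are optimal.

Passing to the limit recovers Theorems 2 and 3 of [10] for a larger class of steps.

**Corollary 3.** *Suppose $\tau_n\to\infty$. Then either $\|x_n\|\to\infty$, or $\{x_n\}$ is bounded and $r_n\to0$. In the latter case, for all $p\in X$ and $l\le k$,*

$$\|x_k-p\|\le\|x_l-p\|+2\liminf_{n\to\infty}\|x_n-p\|.\tag{12}$$

*In particular, an accumulation point $p$ of $\{x_n\}$ is its limit, and $Tp=p$ if $p\in K$.*

Proof: Suppose that $\{x_n\}$ has a bounded subsequence. Fix $m$ with $\sigma_m>0$, and let $n\to\infty$ along the subsequence in (11). Then $q\to0$ and $E\to\delta_m$. Since $\{r_n\}$ is monotone, $\lim r_n\le\delta_m/\sigma_m$. Letting $m\to\infty$ along the subsequence gives $r_n\to0$.

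By (3) with $z=x_n$,

$$\|x_k-p\|\le\|x_l-p\|+2\|x_n-p\|+\sigma_kr_n.$$

The lower limit in $n$ gives (12). Boundedness follows by taking $p=x_0$ and $l=0$. If $p$ is an accumulation point, then (12) shows that $\|x_k-p\|$ is nonincreasing, so it tends to 0. If also $p\in K$, then $\|p-Tp\|\le2\|x_k-p\|+r_k\to0$. □

The corollary says that an unbounded iteration tends to infinity. We next bound how far it can fall back on the way. When $\sigma_n\to\infty$, write

$$M(t)=\max\{\delta_k:\sigma_k\le t\}.$$

**Theorem 3** (Escape)**.** *Let $T$ and $\{x_k\}$ be as in Theorem 2, with $\tau_n\to\infty$. Suppose there are $C\ge1$ and $\beta\in[0,1)$ such that*

$$M(t)\le C(t/s)^\beta M(s)\qquad\text{for all }t\ge s\ge1.\tag{13}$$

*Then there is $\kappa>0$, depending only on $C$ and $\beta$, such that*

$$\|x_n-x_0\|\ge\kappa\,M(\sqrt{\tau_n})\qquad\text{whenever }\tau_n\ge1.$$

Proof: Choose $\Lambda\ge1$ with $C(2\Lambda)^\beta\le\Lambda/2$. Put $s=\sqrt{\tau_n}$ and $M=M(s)$, and let $m$ be the first index with $\sigma_m\ge\Lambda s$.

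Then $\sigma_m\le\Lambda s+1\le2\Lambda s$, so (13) gives $\delta_i\le\Lambda M/2$ for $i\le m$. Hence $H_m\le\Lambda M$ and $\delta_m/\sigma_m\le M/(2s)$. By (4) and Lemmas 2(b) and 4,

$$M\le2\delta_n+sr_n\le2\delta_n+\frac M2+2\sqrt{\Lambda M\delta_n}.$$

One of the terms $2\delta_n$ and $2\sqrt{\Lambda M\delta_n}$ is therefore at least $M/4$. Either way, $\delta_n\ge M/(64\Lambda)$. □

## 5. Remarks

The first example borrows three devices from Bravo and Cominetti [5]: one coordinate for each pair of indices, steps close to 1, and extension of a mapping defined only along the iteration.

**Example 1.** *The constants in Theorem 1.* Fix $n\ge2$. On the residues modulo $n$, put $d(i,j)=g(n-g)$, where $g\equiv j-i$ and $0\le g<n$. This is a metric, being an increasing concave function of the cyclic distance that vanishes at 0. For $i\ne j$,

$$d(i,j-1)+d(i-1,j)=2d(i,j)-2.$$

For $0\le i<j<n$, define the 1-Lipschitz function

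$$f_{ij}(k)=\min\{d(i,k),\ d(i-1,k)+d(i,j)-d(i-1,j)\}.$$

Its values at $i$, $j$, $i-1$, $j-1$ are, respectively, $0$, $d(i,j)$, $d(i,j)-d(i-1,j)$, $d(i,j-1)$.

Let $X$ be the real sup-norm space with one coordinate for each such pair $(i,j)$. Denote the coordinate functional by $\varphi_{ij}$, put $\varphi_{ji}=-\varphi_{ij}$, and read these subscripts modulo $n$. Define $p_k,u_k\in X$, periodic in $k$, as follows. The $(i,j)$ coordinate of $p_k$ is $f_{ij}(k)$. That of $u_k$ is $1$ if $k\equiv j$, is $-1$ if $k\equiv i$, and is $0$ otherwise. For distinct residues $i,j$, in either order,

$$\|p_j-p_i\|=\varphi_{ij}(p_j-p_i)=d(i,j),\qquad \varphi_{ij}(p_{j-1}-p_{i-1})=d(i,j)-2.$$

Fix $h>0$. Take $\varepsilon>0$ so small that $h_k=h-(1+2h)\varepsilon k$ is positive for $0\le k\le n$. Set

$$x_k=p_k+h_ku_k\quad(0\le k\le n),\qquad Tx_k=x_{k+1}+\varepsilon(x_{k+1}-x_k)\quad(0\le k<n).$$

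Then (1) holds with $\alpha_k=1/(1+\varepsilon)$.

We check nonexpansiveness. Let $0\le i<j<n$, $d=d(i,j)$ and $\varphi=\varphi_{i+1,j+1}$. We have

$$\|x_j-x_i\|=d+h_i+h_j,\qquad \varphi(x_{j+1}-x_{i+1})=d+h_{i+1}+h_{j+1},$$

and every other coordinate of $x_{j+1}-x_{i+1}$ has modulus at most $d+h$. So, for small $\varepsilon$, the norm of $Tx_j-Tx_i$ is attained by $\varphi$. Since $\varphi(x_j-x_i)\ge d-2-2h$,

$$\|Tx_j-Tx_i\|\le d+h_{i+1}+h_{j+1}+\varepsilon(2+4h)=\|x_j-x_i\|.$$

Let $2R$ be the diameter of $\{x_k,Tx_k:k<n\}$, and let $z_0$ be the center of the smallest coordinate box containing this set. Identify $X$ with $X\times\{0\}\subset X\oplus_\infty\mathbb R$. The point $z=(z_0,R)$ is at distance $R$ from every point of the set, so $T$ remains nonexpansive if we declare $Tz=z$. A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space [15]. Applying this to each coordinate extends $T$ to a nonexpansive self-mapping of $X\oplus_\infty\mathbb R$.

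Here $\delta_n=(1+2h)\varepsilon n$, $\tau_n=n\varepsilon/(1+\varepsilon)^2$ and $r_0-2\delta_n\le r_n\le r_0$. Let $\varepsilon\to0$ and then $h\to0$. The left sides of (8), (9) and (10) tend to

$$n-1,\qquad\lfloor n^2/4\rfloor,\qquad n-1,$$

and the right sides tend to

$$n+1,\qquad (n+2)^2/4,\qquad 2\sqrt{\lfloor n^2/4\rfloor}.$$

All three ratios tend to 1 as $n\to\infty$.

For comparison, when $X$ is a Hilbert space and $Tz=z$, the classical inequality $\tau_nr_n^2\le\|x_0-z\|^2-\|x_n-z\|^2$ (see the proof of [6, Proposition 11]) gives (10) with 2 in place of 8.

**Example 2.** *The orders in (8) and (9) are attained for every choice of steps with $\sigma_n\ge162$ and $\tau_n>0$.* Let $X=\mathbb C$, $Tx=e^{\mathrm i\theta}x$ and $x_0=1$. On $[0,\pi/2]$, the continuous function

$$\theta\mapsto\sum_{k<n}\arg(1-\alpha_k+\alpha_ke^{\mathrm i\theta})$$

vanishes at 0 and is at least $\sigma_n\sin\theta$. Choose $\theta$ at which it equals $2\pi$. Then $x_n\in(0,1)$ and $r_0\le\sqrt2\sin\theta<9/\sigma_n$. Since $|1-\alpha_k+\alpha_ke^{\mathrm i\theta}|^2=1-\alpha_k(1-\alpha_k)r_0^2$,

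$$0<\delta_n\le1-x_n^2\le\tau_nr_0^2\le81\tau_n/\sigma_n^2\le1/2.$$

Thus $r_n=x_nr_0\ge r_0/2\ge\sigma_n\delta_n/(18\tau_n)$. Each step turns through at most $\pi/2$, so some $x_k$ with $k<n$ has nonpositive real part. The diameter in (9) is therefore at least $1\ge\sigma_n^2\delta_n/(81\tau_n)$.

In the next two examples $\alpha_k=1/2$, so that $\sigma_k=k/2$ and $\tau_k=k/4$. Let $p$ be a positive multiple of 4, and let $T$ be a plane rotation through $4\pi/p$ whose center is at distance $R$ from $x_0$. We call this a rotation of *type $(p,R)$*. For it, $\delta_k=R\rho_p(k)$, where

$$\rho_p(k)=\big|1-\cos^k(2\pi/p)\,e^{2\pi\mathrm ik/p}\big|.$$

We shall use the elementary bounds

$$\begin{aligned}\rho_p(k)&\le\min\{2,\,2\pi k/p\}&&\text{for all }k,\\ \rho_p(k)&\ge\sin(2\pi k/p)&&\text{for }k\le p/4,\\ \rho_p(k)&\le2\pi^2k/p^2&&\text{when }p\mid k.\end{aligned}\tag{14}$$

**Example 3.** *Sharpness of Theorem 2.* Take a rotation of type $(m,1)$, and let $n$ be a positive multiple of $m$. Then $q=m^2/n$. By (14), $\delta_m,\delta_n\le D:=2\pi^2/q$, whereas

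$$\delta_{m/4}\ge1=\frac{qD}{2\pi^2}.$$

If $q\ge4\pi^2$, then also

$$\sigma_mr_n=m\sin(2\pi/m)\cos^n(2\pi/m)\ge4(1-D)\ge\frac{qD}{\pi^2}.$$

So linear growth in $q$ is unavoidable in both parts of (11). In particular, no spacing condition $\tau_n\ge\psi(\sigma_m)$ with $\psi(t)=o(t^2)$ confines $x_0,\dots,x_m$ to a ball whose radius is a fixed multiple of $D$.

For small $q$, fix $D_1,D_2>0$ and a large even $N$. Put $m=N^3$, $n=N^7$ and $k=m-N^2/2$, so that $q=1/N$. On $\mathbb C\oplus_1\mathbb C$, let $T$ act by rotations of types $(N^2,D_2)$ and $(n,D_1n/(2\pi m))$. As $N\to\infty$, the displacements of the first coordinate at the times $k,m,n$ tend to $2D_2,0,D_2$. Those of the second tend to $D_1,D_1,0$. Hence

$$\delta_m\to D_1,\qquad\delta_n\to D_2,\qquad\delta_k\to D_1+2D_2,$$

and the second inequality in (11) is asymptotically an equality.

**Example 4.** *The square root in Theorem 3.* Let $p_1<p_2<\cdots$ list the powers $2^e$ whose integer exponent lies in one of the intervals $[L,2L]$, $L=2,8,32,\dots$. Put $R_j=2^{j/2}$. On complex $\ell^\infty$, with $x_0=0$, let $T$ act on the $j$-th coordinate by a rotation of type $(p_j,R_j)$. Since $R_j/p_j$ is bounded, $T$ is an isometry of $\ell^\infty$ into itself.

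Let $\nu(t)$ count the $p_j\le t$. By (14), for $t\ge1$ and up to absolute constants,

$$M(t)\asymp\sup_jR_j\min\{1,t/p_j\}\asymp2^{\nu(t)/2}.$$

As $\nu(t)-\nu(s)\le1+\log_2(t/s)$, condition (13) holds with $\beta=1/2$.

Take $n=2^{2L}$ with $L$ as above, and define $J$ by $p_J=\sqrt n$. We estimate the coordinates of $x_n$ by (14).

- Those with $j\le J$ have modulus at most $2R_J$.
- For $1\le i\le L$, the number $p_{J+i}=2^i\sqrt n$ divides $n$, so coordinate $J+i$ has modulus at most $2\pi^22^{-3i/2}R_J$.
- For $i>L$ we have $p_{J+i}\ge2^in$, so coordinate $J+i$ has modulus at most $2\pi\,2^{-i/2}R_J$.

Thus $\delta_n\le2\pi^2R_J$, while $M(t)\asymp R_J(t/\sqrt n)^{1/2}$ for $\sqrt n\le t\le n$. Consequently $\liminf_n\delta_n/M(t_n)=0$ for every sequence with $t_n/\sqrt{\tau_n}\to\infty$.

**Example 5.** *When $\sigma_n\to\infty$, the condition $\tau_n\to\infty$ in Corollary 3 is necessary.* M. Edelstein [7] (see also [2]) showed that

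$$(Tx)_j=1+e^{2\pi\mathrm i/j!}(x_j-1)$$

defines a surjective affine isometry of complex $\ell^2$ without fixed points, for which $T^{j!}0\to0$ and $\{T^k0\}$ is unbounded. The $j!$-th powers of its linear part converge strongly to the identity. Hence $T^{j!}w\to w$ for every $w$, and every orbit is unbounded.

Take any steps with $\sigma_n\to\infty$ and $\{\tau_n\}$ bounded, and any $x_0$. Let $\epsilon_k\in\{0,1\}$ be nearest to $\alpha_k$, so that $|\alpha_k-\epsilon_k|\le2\alpha_k(1-\alpha_k)$. The sums $N_k=\sum_{i<k}\epsilon_i$ tend to infinity and run through all nonnegative integers. The points $w_k=T^{-N_k}x_k$ satisfy

$$\|w_{k+1}-w_k\|=\|x_{k+1}-T^{\epsilon_k}x_k\|=|\alpha_k-\epsilon_k|\,r_k\le2\alpha_k(1-\alpha_k)r_0.$$

So $w_k$ converges to some $w$, and $\|x_k-T^{N_k}w\|\to0$. The Mann iteration is therefore unbounded, yet it accumulates at $w$, which is not a fixed point.
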